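# POLICY LEARNING FROM PREDECLARED KEYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A grouping key can be fitted to a finished log, or fixed before the first interaction arrives. We study what the second choice costs when a policy is learned from $M$ disjoint reward totals and the context distribution is unknown. The cost is governed by one convex quantity $\Gamma(M)$, a penalized approximate factorization norm of the policy class. For every finite or VC-type class, a hashed key attains regret $(1+\Gamma(M))/M$, up to logarithms, from $N\ge M^2$ interactions. A converse shows that $\Gamma$ determines every polynomial rate between $M^{-1/2}$ and $M^{-1}$. It holds at all sample sizes, and even for weighted, overlapping totals. Deterministic two-action classes obey a dichotomy: predeclared keys improve on the $M^{-1/2}$ rate of data-independent grouping if and only if the class has a positive margin. For thresholds, and for some libraries of polynomial size, fitting the partition to the log improves the regret exponent from $1/2$ to $1$.

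## 1 INTRODUCTION

Suppose a platform stamps a key on each interaction as it occurs and later reports one reward total per key. The key may use the row's context and action, and any amount of shared randomness. It cannot use the other rows. An analyst holding the finished log has more freedom, and can sort or cluster it before asking for totals. This raises a question about timing:

*When can the key be declared before the log is seen?*

Anonymous (2026) introduced policy learning from outcome-blind reward totals and separated policy-aware from data-independent grouping. Their encoders can be declared in advance, while their lower bounds allow partitions fitted to the whole batch. The two meet in the worst case over $K$-policy libraries, so fitting gains nothing in their matched regimes.

For a particular class, timing can decide the rate. Consider policies that treat when a score exceeds a threshold. Sorting the log gives regret $O(1/M+N^{-1/2})$. We show that every predeclared key has worst-case regret at least $1/(24\sqrt M)$, however long the log. This holds although the learner eventually sees every score.

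**Contributions.** Table 1 lists the results. We construct a key from an approximate factorization of the policy matrix. Conversely, we show that any successful predeclared keys, with any selectors, force such a factorization to exist. For deterministic classes we prove a dichotomy with no logarithmic loss. Examples realize every exponent in $[1/2,1]$ and separate predeclared from fitted grouping.

**Table 1:** Regret with predeclared keys. Tildes hide the entropy parameter, the logging floor, and powers of $\log M$.

| Object | Guarantee | Result |
|---|---|---|
| Hashed key | $\widetilde O((1+\Gamma(M))/M)$ for $N\ge M^2$ | Thm. 3.1 |
| All predeclared keys | For $0\le\alpha\le\frac12$, regret $M^{\alpha-1+o(1)}$ is attainable iff $\Gamma(M)\le M^{\alpha+o(1)}$ | Thm. 4.1, Cor. 4.2 |
| Deterministic classes | $o(N)$ totals attain $O(N^{-1/2})$ iff the margin is positive | Thm. 5.1 |
| Separation | Predeclared $\widetilde\Omega(M^{-1/2})$, fitted $O(M^{-1})$ | Props. 5.2, 5.3 |

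The closest results concern noninteractive local privacy. There, the approximate $\gamma_2$ norm characterizes the sample complexity of linear queries and agnostic learning (Edmonds et al., 2020; 2022), and margin gives learning lower bounds (Daniely & Feldman, 2019). We follow Edmonds et al. in drawing hard distributions from a dual witness. Their bounds rest on the noise in each private message and vanish as $N$ grows. Our totals are exact and $N$ is unlimited, so the obstruction must come from the number of totals alone.

Kamath et al. (2020) distinguish distribution-dependent from distribution-independent random features by their population approximation error. Our reduction yields much less: a fit on a sample whose size is a constant multiple of the number of features. Related gaps occur in one-way communication (Kremer et al., 1999). Work on curated and adaptive bags studies group design for prediction (Chen et al., 2023; Javanmard et al., 2024).

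## 2 PROBLEM SETUP

### 2.1 Two times to choose a key

Fix a countable context set, a finite action set, and a known logging policy $\mu(a\mid x)\ge\kappa>0$. The log has $N$ i.i.d. rows. Row $i$ has metadata $z_i=(x_i,a_i)\in\mathcal Z$, propensity $\mu_i$, and hidden reward $y_i\in[0,1]$. The context and reward laws are arbitrary and unknown. For a countable class $\Pi$, let $V(\pi)$ be the expected reward of $\pi$, and set $\operatorname{Reg}(\widehat\pi)=\sup_{\pi\in\Pi}V(\pi)-V(\widehat\pi)$.

A *batch encoder* partitions the rows into at most $M$ groups using all metadata. A *predeclared encoder* draws maps $G_1,\dots,G_N:\mathcal Z\to[M]$ independently of the log, and gives row $i$ the key $G_i(z_i)$. The maps may have any joint law. In both cases the learner receives the group reward totals, all metadata, and the encoder's coins. It returns a policy in $\Pi$, possibly at random. No minimum group size is imposed.

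Write $\mathfrak R^{\rm batch}_{N,M}$ and $\mathfrak R^{\rm key}_{N,M}$ for the two minimax expected regrets of the class, and put $\mathfrak R^{\rm key}_M=\inf_N\mathfrak R^{\rm key}_{N,M}$. Constants $c,C>0$ are absolute unless subscripted by a parameter.

### 2.2 The policy matrix

Fix $\pi_0\in\Pi$ and define
$$d_\pi(x,a)=\pi(a\mid x)-\pi_0(a\mid x),\qquad T_\pi=\frac1N\sum_i\frac{d_\pi(z_i)y_i}{\mu_i}.$$

We assume a finite *entropy parameter* $D\ge1$. This means that for every finitely supported law on $\mathcal Z$ and every $0<\varepsilon\le1$, the class contains an $L_2$ $\varepsilon$-net of size at most $(2/\varepsilon)^D$. One may take $D=\log_2K$ for $K\ge2$ policies, and $D=O(v)$ for pseudo-dimension $v$ (Haussler, 1995). Dudley's entropy bound (Vershynin, 2018) gives
$$\mathbb E\sup_\pi|T_\pi-V(\pi)+V(\pi_0)|\le C\kappa^{-1}\sqrt{D/N}.\tag{1}$$

For a matrix $B$ on $\Pi\times\mathcal Z$, the norm $\gamma_2(B)$ is the least $\rho$ such that $B_{\pi z}=\langle u_\pi,\phi_z\rangle$ in a Hilbert space, with $\|u_\pi\|\le\rho$ and $\|\phi_z\|\le1$. With $\|\cdot\|_\infty$ the entrywise norm, define
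$$\boxed{\;\Gamma(M)=\inf_B\big\{\gamma_2(B)+\sqrt M\,\|d-B\|_\infty\big\}.\;}\tag{2}$$
This function is nondecreasing, with $\Gamma(M)\le\sqrt M$ and $\Gamma(2M)\le\sqrt2\,\Gamma(M)$. For a finite matrix, (2) is a semidefinite program. In general $\Gamma(M)$ is the supremum of its values on finite submatrices, because bounded Gram matrices have pointwise convergent subsequences.

## 3 POLICY LEARNING WITH HASHED KEYS

### 3.1 From a factorization to a key

Factor $B$ as above, adding a coordinate so that $\|\phi_z\|=1$. Let $g$ be the centered Gaussian process on the Hilbert space whose covariance is the inner product, and put
$$h(z)=\operatorname{sign}g(\phi_z),\qquad c(\pi)=g(u_\pi)\big/\mathbb E|N(0,1)|.$$
Decomposing $u_\pi$ along $\phi_z$ shows that $\mathbb E[c(\pi)h(z)]=B_{\pi z}$. Thus one hyperplane hash (Charikar, 2002) serves every policy.

We pass several hashes through the one-coordinate code of Anonymous (2026). The hashes leave an approximation error, but the learner can compute that error on every row. A few singleton groups then estimate its contribution, as in the survey difference estimator (Cassel et al., 1976).

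**Algorithm 1** Hashed keys with an audit

**Require:** A factorization of $B$, a budget $M\ge3$, and $k=\lfloor M/3\rfloor$.

1. Independently draw $k$ copies $(h_j,c_j)$, uniform indices $j_1,\dots,j_N\in[k]$, and uniform audit rows $I_1,\dots,I_k\in[N]$.
2. Row $i$ uses its own coin to draw a sign $\xi_i$ of mean $\kappa h_{j_i}(z_i)/\mu_i$. Its key is $(j_i,\xi_i)$. An audited row receives a private key instead.
3. The learner adds each audited reward back to the total for $(j_i,\xi_i)$, obtaining totals $S_{j,\pm}$.
4. With $F_\pi(z)=k^{-1}\sum_jc_j(\pi)h_j(z)$, compute
$$\widetilde T_\pi=\frac1{N\kappa}\sum_jc_j(\pi)(S_{j,+}-S_{j,-})+\frac1k\sum_{l}\frac{(d_\pi-F_\pi)(z_{I_l})\,y_{I_l}}{\mu_{I_l}}.\tag{3}$$
5. **Return** a maximizer of $\widetilde T_\pi$ over a smallest empirical $L_2$ $(1/M)$-net of $\Pi$.

### 3.2 The population guarantee

**Theorem 3.1 (Regret of hashed keys).** *Let $\gamma_2(B)\le\rho$, $\|d-B\|_\infty\le\delta$, and $\ell=D\log(2M)$. Algorithm 1 is predeclared, uses at most $M$ totals, and satisfies*
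$$\mathbb E\operatorname{Reg}(\widehat\pi)\le\frac C\kappa\left[\ell(1+\rho)\Big(\frac1M+\frac1{\sqrt N}\Big)+\delta\sqrt{\frac\ell M}\right].\tag{4}$$
*In particular, $\mathfrak R^{\rm key}_{N,M}\le C\kappa^{-1}\ell\,(1+\Gamma(M))/M$ whenever $N\ge M^2$.*

Appendix A gives the proof. The block code of Anonymous (2026) needs at least $2(K-1)$ totals, whereas this budget need not grow with the library. For example, policies that each treat a single context have bounded $D$ and $\gamma_2(d)$. Their regret is $O(\log M/M)$ under uniform two-action logging, for any number of contexts.

## 4 LOWER BOUNDS AND MATCHING RATES

### 4.1 A converse for every policy class

A key need not resemble a hash, and a selector need not estimate any policy value. Nevertheless, low regret forces a factorization.

**Theorem 4.1 (Keys force a factorization).** *For every class with entropy parameter $D$, every logging policy, and every $M\ge1$,*
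$$\Gamma(M)\le CD\log^3(2M)\Big(1+\max_{k\le M}k\,\mathfrak R^{\rm key}_k\Big).\tag{5}$$
*The bound remains true if a budget of $k$ permits any release $\sum_iy_i\Phi_i(z_i)$ with predeclared random maps $\Phi_i:\mathcal Z\to\mathbb R^k$.*

**Proof overview.** We first use populations supported on $n$ slots, so that the totals are linear measurements of $n$ real rewards. We add a spike along a policy contrast to Gaussian rewards. A good selector must detect the sign of the spike, so its measurements correlate with that contrast. Repeating this inside the unmeasured subspace shows that a few independent copies of the encoder nearly span all contrasts (Appendix B.1).

This gives no bound on the fitting coefficients, which may also change with the population. We eliminate them using the fact that a slot's measurement vector depends only on that slot's metadata. A constant fraction of these vectors are short combinations of those in random *anchor* slots. The combinations do not depend on what occupies the other slots. Filling those slots from a dual witness for (2) bounds the value of the witness (Appendix B.2).

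### 4.2 Where the bounds meet

By Theorems 3.1 and 4.1, the quantities $1+\Gamma(M)$ and $1+\max_{k\le M}k\,\mathfrak R^{\rm key}_k$ agree up to factors of $D$, $\kappa$ and $\log M$.

**Corollary 4.2 (The regret exponent).** *Fix $\Pi$, $\mu$, and $0\le\alpha\le1/2$. Then*
$$\mathfrak R^{\rm key}_M\le M^{\alpha-1+o(1)}\iff\Gamma(M)\le M^{\alpha+o(1)}.$$
*If $\Gamma(M)=M^{\alpha+o(1)}$ with $\alpha>0$, then $\mathfrak R^{\rm key}_{N,M}=M^{\alpha-1+o(1)}$ uniformly over $N\ge M^2$.*

*Proof.* Only the final lower bound is not immediate. Fix $\eta>0$ and apply (5) at $\lceil M^{1+\eta}\rceil$. Some $k\le\lceil M^{1+\eta}\rceil$ has $k\,\mathfrak R^{\rm key}_k\ge M^{(1+\eta)\alpha-o(1)}$. For large $M$, Theorem 3.1 excludes $k\le M$. Hence
$$\mathfrak R^{\rm key}_M\ge\mathfrak R^{\rm key}_k\ge M^{(1+\eta)(\alpha-1)-o(1)}.$$
Let $\eta\to0$. □

In this range, the exponent is therefore not improved by more than $M^2$ rows, by reward weights, or by overlapping groups.

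## 5 WHAT FITTING THE BATCH BUYS

This section uses actions $\pm1$ and uniform logging. Identify a policy with its mean action $f(x)\in[-1,1]$, so that $V(f)=\mathbb EY+\mathbb E[Af(X)Y]$.

### 5.1 A dichotomy for deterministic policies

A class of sign-valued policies has *margin* $\tau>0$ if there are unit vectors in some Hilbert space with $f(x)\langle u_f,\phi_x\rangle\ge\tau$ for all $f$ and $x$. The next result needs no entropy assumption.

**Theorem 5.1 (Margin dichotomy).** *For every class of deterministic policies and all $N,M\ge1$:*

1. *If the class has margin $\tau$, then $\mathfrak R^{\rm key}_{N,M}\le C_\tau\big(N^{-1/2}+M^{-1/2-\tau^2/48}\big)$.*
2. *If it has no positive margin, then $\mathfrak R^{\rm key}_{N,M}\ge1/(24\sqrt M)$.*

Appendix C gives the proof. Regret $O(N^{-1/2})$ thus either needs $\Omega(N)$ predeclared totals or is attainable with polynomially fewer. Thresholds on an infinite ordered set have no positive margin (Forster et al., 2003). Neither does any class containing them, including linear rules and decision trees on an unrestricted score.

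### 5.2 Two separations

Softening a threshold produces every intermediate exponent. For $0\le\beta<1$, let
$$\sigma_\beta(s)=\operatorname{sign}(s)\log^{-\beta}(e+1/|s|),\qquad\sigma_\beta(0)=0.$$

**Proposition 5.2 (Soft thresholds).** *For the policies $f_t(x)=\sigma_\beta(x-t)$ with $x,t\in\mathbb Q\cap[0,1]$, and $N\ge M^2$,*
$$\mathfrak R^{\rm key}_{N,M}=M^{-(1+\beta)/2+o(1)},\qquad\mathfrak R^{\rm batch}_{N,M}\le C/M.$$

The gap does not depend on infinitely precise scores or on exponentially many policies.

**Proposition 5.3 (A polynomial library).** *For all large $M$, some library of at most $M^{11}$ deterministic policies satisfies*
$$\mathfrak R^{\rm key}_{N,M}\ge\frac{c}{\sqrt M\log^7M}\quad\text{for all }N,\qquad\mathfrak R^{\rm batch}_{N,M}\le\frac CM\quad\text{for }N\ge M^2.$$

Appendix D proves both propositions.

## 6 CONCLUSION

Approximate factorization determines which rates between $M^{-1/2}$ and $M^{-1}$ a predeclared key can attain. For deterministic two-action policies, a positive margin is exactly what allows any improvement on $M^{-1/2}$. Reading the metadata first can reduce the required budget to its square root.

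The general characterization loses logarithms and uses a running maximum over budgets. It does not distinguish rates faster than $1/M$, or settle the tradeoff for $N<M^2$. Our predeclared constructions use singleton groups, and we have not determined the cost of a minimum group size.

## A PROOF OF THEOREM 3.1

Condition on the whole log. This fixes the net, which has at most $e^\ell$ members. Put $p=\max\{2,\ell\}$. For independent centered variables, symmetrization and Khintchine's inequality give
$$\Big\|\sum_i\zeta_i\Big\|_p\le C\sqrt p\,\Big(\sum_i\|\zeta_i\|_p^2\Big)^{1/2}.\tag{6}$$
Since $\|c_j(\pi)\|_p\le C\rho\sqrt p$, inequality (6) alone would bound the hashing error by $C\rho p/\sqrt k$. The variables $c_j(\pi)h_j(z)$ are in fact independent and sub-Gaussian at scale $C\rho$, with mean $B_{\pi z}$. This gives the sharper bound
$$\|d_\pi(z)-F_\pi(z)\|_p\le\delta+C\rho\sqrt{p/k}.\tag{7}$$

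Given the Gaussian processes, the two terms of (3) have means
$$\frac1N\sum_i\frac{F_\pi(z_i)y_i}{\mu_i}\qquad\text{and}\qquad\frac1N\sum_i\frac{(d_\pi-F_\pi)(z_i)y_i}{\mu_i},$$
which sum to $T_\pi$. The first term averages the $N$ independent variables $c_{j_i}(\pi)\xi_iy_i/\kappa$. The second averages $k$ independent audits.

Apply (6) conditionally to each term, then integrate $p$th powers over the Gaussian processes. Using (7) for the audits,
$$\|\widetilde T_\pi-T_\pi\|_p\le\frac C\kappa\left[\frac{\rho p}{\sqrt N}+\sqrt{\frac pk}\Big(\delta+\rho\sqrt{\frac pk}\Big)\right].$$
The expected maximum over the net is at most $e^{\ell/p}\le e$ times this bound. Passing to the net changes $T_\pi$ by at most $1/(\kappa M)$. Adding (1) proves (4). For $N\ge M^2$, minimizing over $B$ gives the last claim. □

## B THE CONVERSE FOR PREDECLARED KEYS

Here $t\in[n]$ indexes slots, and $n$ is unrelated to $N$. For $\mathbf z\in\mathcal Z^n$, write $d_\pi(\mathbf z)=(d_\pi(z_t))_{t\le n}$.

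An *$(n,m,\Delta)$-sketch* is a random family of maps $\psi_1,\dots,\psi_n:\mathcal Z\to\mathbb R^m$ with the following property. For each fixed $\mathbf z$, with probability at least $1-1/n$, all vectors $d_\pi(\mathbf z)$ lie within Euclidean distance $\Delta$ of the row space of
$$\Psi=[\psi_1(z_1)\ \cdots\ \psi_n(z_n)].$$

### B.1 From regret to linear reconstruction

Testing linear measurements with perturbed Gaussian inputs is a standard device; see Hardt & Woodruff (2013).

**Lemma B.1.** *If $\mathfrak R^{\rm key}_k<\varepsilon$, then for every $n\ge2$ there is an $(n,m,81(1+n\varepsilon))$-sketch with $m\le C_0kD\log^2(2n)$, where $C_0$ is absolute. The same holds for weighted releases.*

*Proof.* Fix an encoder and selector with worst-case expected regret at most $\varepsilon$. Write the release as $\sum_iY_i\Phi_i(X_i,A_i)$. For a partition, $\Phi_i$ is the standard basis vector of the key.

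**A linear experiment.** Fix $\mathbf z=((x_t,a_t))_{t\le n}$ and $w\in[-1,1]^n$. Each row draws a uniform slot $t_i$ and has
$$X_i=x_{t_i},\qquad A_i=\mathsf a(X_i,U_i),\qquad Y_i=\tfrac12\big(1+w_{t_i}\mathbf 1\{A_i=a_{t_i}\}\big).$$
Here $U_i$ is an independent uniform variable and $\mathsf a(x,U_i)$ has law $\mu(\cdot\mid x)$. This is a legal population, even if slots repeat, and
$$V(\pi)-V(\pi_0)=\langle d_\pi(\mathbf z),w\rangle/(2n).$$

Let $\omega$ collect the maps $\Phi_i$, the variables $t_i,U_i$, and all other coins. Its law does not depend on $\mathbf z$ or $w$. Define
$$\psi_t(x,a)=\sum_{i:\,t_i=t}\mathbf 1\{\mathsf a(x,U_i)=a\}\,\Phi_i(x,a).$$
These maps depend only on $\omega$, because the encoder is predeclared. The release equals $\frac12\sum_i\Phi_i(X_i,A_i)+\frac12\Psi w$. For fixed $\mathbf z$, the selected policy is therefore a function of $(\omega,\Psi w)$. Extend this function to all values of its second argument.

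Put $\ell=D\log(2n)$ and $\mathcal C=\{d_\pi(\mathbf z):\pi\in\Pi\}$, so that $0\in\mathcal C$. Take a Euclidean $n^{-1/2}$-net $\mathcal C_0\subseteq\mathcal C$ of size at most $e^\ell$. Write $P_W$ for orthogonal projection onto $W$, and set $b=100\sqrt\ell$.

**One copy makes progress.** Suppose a fixed subspace $W\subseteq\mathbb R^n$, a number $\sigma\ge40(1+n\varepsilon)$, and a vector $v\in\mathcal C_0$ satisfy
$$\max_{v'\in\mathcal C_0}\|P_Wv'\|\le2\sigma,\qquad\|P_Wv\|\ge\sigma.$$
We claim that, with probability at least $1/4$ over $\omega$,
$$\|P_{W\cap\ker\Psi}\,v\|^2\le\Big(1-\frac1{16b^2}\Big)\|P_Wv\|^2.\tag{8}$$

Let $u=P_Wv/\|P_Wv\|$, let $g$ be an independent standard Gaussian vector in $W$, and set $w_\pm=(g\pm bu)/(2b)$. Both vectors are legal unless $\|g\|_\infty>b$, an event of probability at most $2ne^{-b^2/2}<1/20$. The variable $\Xi=\sup_{v'\in\mathcal C}|\langle v',g\rangle|$ satisfies
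$$\mathbb E\Xi\le2\sigma\sqrt{2\log(2e^\ell)}+1\le5\sigma\sqrt\ell.$$

The smallest closed interval containing $\{\langle v',u\rangle:v'\in\mathcal C\}$ has length at least $\sigma$. Map it increasingly and affinely onto $[0,1]$. Let $\vartheta_\pm$ be the resulting position of the policy selected under $w_\pm$. For legal rewards,
$$4bn\operatorname{Reg}_+\ge b\sigma(1-\vartheta_+)-2\Xi,\qquad4bn\operatorname{Reg}_-\ge b\sigma\vartheta_--2\Xi.$$
Hence both $\mathbb E(1-\vartheta_+)$ and $\mathbb E\vartheta_-$ are at most
$$\frac{4n\varepsilon}\sigma+\frac{10\sqrt\ell}b+\frac1{20}\le\frac14,$$
and so $\mathbb E\vartheta_+-\mathbb E\vartheta_-\ge1/2$.

Let $W'$ be the orthogonal complement of $W\cap\ker\Psi$ in $W$. Given $\omega$, the selector sees a function of $P_{W'}(g\pm bu)$. These two Gaussian laws have total variation distance at most $b\|P_{W'}u\|$. Therefore
$$\mathbb E\min\{1,b\|P_{W'}u\|\}\ge1/2,$$
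and $b\|P_{W'}u\|\ge1/4$ with probability at least $1/4$. Pythagoras' theorem gives (8).

**Stacking copies.** Start from $W=\mathbb R^n$ and intersect successively with the kernels of independent copies of $\Psi$. Use epochs $\sigma=\sqrt n,\sqrt n/2,\dots$, continuing while $\sigma\ge40(1+n\varepsilon)$. There are at most $\log_2n$ epochs.

Suppose an epoch starts with all projected net vectors of norm at most $2\sigma$. While a given vector has projected norm at least $\sigma$, each new copy achieves (8) with conditional probability at least $1/4$. After $O(b^2)=O(\ell)$ successes its norm is below $\sigma$. By the binomial lower-tail bound, $C\ell$ copies suffice except with probability $e^{-3\ell}$.

A union bound over vectors and epochs gives failure probability at most $e^{-2\ell}\log_2n\le1/n$. On success, every net vector has projected norm at most $80(1+n\varepsilon)$, and passing to $\mathcal C$ adds at most one. Use $\lceil C\ell\rceil\lceil\log_2n\rceil$ copies for every $\mathbf z$. The final $W$ is the orthogonal complement of the stacked row space, so the stacked maps form the required sketch. □

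### B.2 From reconstruction to a factorization

Step 2 below is Auerbach's maximal-volume argument. Step 3 adapts the leave-one-out leverage argument used in row sampling (Cohen et al., 2015).

**Lemma B.2.** *Let $n=2^J$ with $J\ge1$, and let $\Delta\ge1$. Suppose that for each $1\le j\le J$ there is a $(2^j,m_j,\Delta)$-sketch with $m_j\le2^j/16$. Then $\Gamma(n)\le80\Delta(J+1)$.*

*Proof.* It suffices to treat a finite submatrix of $d$ whose value $\Gamma$ in (2) is positive.

**Step 1: a dual witness.** Norm duality gives a matrix $H$ maximizing $\langle H,d\rangle$ subject to
$$\gamma_2^*(H)\le1,\qquad h:=\sum_{\pi,z}|H_{\pi z}|\le\sqrt n,$$
and the maximum equals $\Gamma$. Negating a column preserves both constraints. By maximality, $v_z=\Gamma^{-1}\sum_\pi H_{\pi z}d_\pi(z)$ is therefore a probability vector.

The semidefinite dual of $\gamma_2^*(H)\le1$ supplies nonnegative weights $p'_\pi,q'_z$, of total mass at most one, such that
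$$\sum H_{\pi z}\alpha_\pi\beta_z\le\sum p'_\pi\alpha_\pi^2+\sum q'_z\beta_z^2$$
for all scalars. Sum this over coordinates, optimize the relative scale of $\alpha$ and $\beta$, and normalize $p'$ to a probability vector $p$. For all vectors $u_\pi,\phi_z$, we obtain
$$\sum_{\pi,z}H_{\pi z}\langle u_\pi,\phi_z\rangle\le\Big(\sum_\pi p_\pi\|u_\pi\|^2\Big)^{1/2}\max_z\|\phi_z\|.\tag{9}$$
Rows with $p_\pi=0$ vanish in $H$ and may be deleted. View each column $d^z=(d_\pi(z))_\pi$ as an element of $L_2(p)$. Its norm is at most one.

**Step 2: approximation at every scale.** For $r=2^j\le n$, we claim that some subspace of dimension less than $r$ is within $2\Delta/\sqrt r$ of every column. This is clear if $r=1$ or if the columns span fewer than $r$ dimensions.

Otherwise choose $z_1,\dots,z_r$ whose columns span maximal volume. Let $\tau_t$ be the distance from $d^{z_t}$ to the span of the other $r-1$ columns. By maximality, every column is within $\tau_t$ of that span. Take a successful realization of the size-$r$ sketch at this tuple, and let $Q$ project onto $\ker\Psi$. Then
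$$\Delta^2\ge\sum_\pi p_\pi\|Qd_\pi(\mathbf z)\|^2=\sum_t\Big\|\sum_sQ_{ts}d^{z_s}\Big\|^2\ge\sum_tQ_{tt}^2\tau_t^2\ge\frac r4\min_t\tau_t^2,$$
because $\operatorname{tr}Q\ge r/2$. This proves the claim.

Summing these subspaces gives a chain $\{0\}=E_0\subseteq\dots\subseteq E_J$ with
$$\dim(E_{j+1}\ominus E_j)<2^{j+1},\qquad\operatorname{dist}(d^z,E_j)\le2\Delta\,2^{-j/2}.$$
Let $L$ act as multiplication by $2^{j/2}$ on $E_{j+1}\ominus E_j$, and by $2^{J/2}$ on $E_J^\perp$. Then
$$\|Ld^z\|\le R:=2\Delta\sqrt{J+1}\qquad\text{for every }z.\tag{10}$$

Moreover, if vectors $b^z\in L_2(p)$ span at most $n$ dimensions, then
$$\sum_{\pi,z}H_{\pi z}b^z(\pi)\le\sqrt{2(J+1)}\,\max_z\|Lb^z\|.\tag{11}$$
To see this, take an orthonormal basis $(o_i)$ of the span of the $Lb^z$. Apply (9) with $u_\pi=((L^{-1}o_i)(\pi))_i$ and $\phi_z=(\langle Lb^z,o_i\rangle)_i$, noting that
$$\sum_i\|L^{-1}o_i\|^2\le\sum_{j<J}2^{-j}2^{j+1}+2^{-J}n=2J+1.$$

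**Step 3: anchor slots.** Draw the size-$n$ sketch. Independently, place each slot in a set $\mathcal A$ with probability $1/2$, and fill each $s\in\mathcal A$ with an independent $z_s\sim v$. Call a pair $(t,z)$ *good* if some vector $\lambda$ supported on $\mathcal A\setminus\{t\}$ satisfies
$$\psi_t(z)=\sum_s\lambda_s\psi_s(z_s),\qquad\|\lambda\|\le1,\qquad\Big\|\sum_s\lambda_sLd^{z_s}\Big\|\le5R.\tag{12}$$
Let $\chi_t(z)$ indicate goodness. Let $\lambda^t(z)$ be such a vector for a good pair, and zero otherwise.

Let $P$ project $\mathbb R^{\mathcal A}$ onto the row space of $[\psi_s(z_s)]_{s\in\mathcal A}$. Since $\operatorname{tr}P\le n/16$, at most $n/8$ anchors have $P_{tt}>1/2$. By (10),
$$\sum_{t\in\mathcal A}\Big\|\sum_sP_{st}Ld^{z_s}\Big\|^2\le|\mathcal A|R^2,$$
so at most $|\mathcal A|/4$ of these norms exceed $2R$.

For each remaining anchor $t$, put $\lambda_s=P_{st}/(1-P_{tt})$ for $s\ne t$. This vector satisfies (12) at $z=z_t$. Indeed, $\psi_t(z_t)=\sum_sP_{st}\psi_s(z_s)$ gives the identity, $\|\lambda\|^2=P_{tt}/(1-P_{tt})\le1$, and the last norm is at most $2(2R+R/2)$.

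The function $\chi_t$ depends neither on whether $t$ is an anchor nor on its content. Consequently
$$\mathbb E\sum_{t\notin\mathcal A}\sum_zv_z\chi_t(z)=\mathbb E\sum_{t\in\mathcal A}\chi_t(z_t)\ge\frac{3n}8-\frac n8=\frac n4.\tag{13}$$

**Step 4: testing the witness.** Regard $|H|/h$ as a law on pairs $(\pi,z)$. Draw $\pi$ from its marginal, independently of the sketch and anchors. Fill the slots $t\notin\mathcal A$ independently from the conditional law given $\pi$, and put $\epsilon_t=\operatorname{sign}H_{\pi z_t}$. Given the sketch and anchors, any function $\varphi$ determined by them satisfies
$$\mathbb E[\epsilon_t\varphi(\pi,z_t)]=\frac1h\sum_{\pi,z}H_{\pi z}\varphi(\pi,z).\tag{14}$$

Let $e$ be the orthogonal residual of $d_\pi(\mathbf z)$ from the row space of $\Psi$. The tuple $\mathbf z$ is independent of the sketch. Hence $\|e\|\le\Delta$ except with probability $1/n$, and $\|e\|\le\sqrt n$ always.

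The vector $d_\pi(\mathbf z)-e$ obeys every linear relation among the columns of $\Psi$, including (12). Multiply these relations by $\epsilon_t$ and sum over $t\notin\mathcal A$. With $\Lambda=\sum_{t\notin\mathcal A}\epsilon_t\lambda^t(z_t)$, we get
$$\sum_{t\notin\mathcal A}\epsilon_t\chi_t(z_t)d_\pi(z_t)=\sum_{t\notin\mathcal A}\epsilon_t\sum_{s\in\mathcal A}\lambda^t_s(z_t)d_\pi(z_s)+\Big[\sum_{t\notin\mathcal A}\epsilon_t\chi_t(z_t)e_t-\langle\Lambda,e_{\mathcal A}\rangle\Big].\tag{15}$$

By (13) and (14), the left side has expectation at least $n\Gamma/(4h)$.

For the first term on the right, fix $t$ and apply (11) to $b^z=\sum_s\lambda^t_s(z)d^{z_s}$. These vectors lie in the span of the anchor columns. By (12) and (14), the term has expectation at most
$$\frac nh\,5R\sqrt{2(J+1)}\le15\Delta(J+1)\frac nh.$$

The bracket is at most $\|e\|(\sqrt n+\|\Lambda\|)$. Given $\pi$, the sketch and the anchors, the summands of $\Lambda$ are independent with norm at most one. Their centered sum has expected norm at most $\sqrt n$. Averaged over $\pi$, their conditional means contribute at most
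$$\frac1h\sum_{t\notin\mathcal A}\sum_\pi\Big\|\sum_zH_{\pi z}\lambda^t(z)\Big\|\le\frac nh,$$
by (9) with unit vectors $u_\pi$. Also $\|\Lambda\|\le n$ always. The bracket therefore has expectation at most
$$\Delta(2\sqrt n+n/h)+2\sqrt n\le5\Delta n/h,$$
where we used $h\le\sqrt n$.

Taking expectations in (15) gives $\Gamma/4\le15\Delta(J+1)+5\Delta$, which proves the lemma. □

### B.3 Proof of Theorem 4.1

The case $M=1$ follows from $\Gamma(1)\le1$. Otherwise let $n$ be the largest power of two not exceeding $M$, and put
$$r=\lceil C_0D\log^2(2M)\rceil,\qquad Q=1+\max_{k\le M}k\,\mathfrak R^{\rm key}_k.$$

Consider $2\le2^j\le n$. If $2^j<16r$, the zero-dimensional sketch has error at most $2^{j/2}\le4r$. Otherwise apply Lemma B.1 with $k=\lfloor2^j/(16r)\rfloor$ and $\varepsilon=Q/k$. The resulting sketch has dimension at most $2^j/16$ and error at most $81(1+32rQ)$.

Lemma B.2 thus applies with $\Delta=CrQ$. Since $\Gamma(M)\le\sqrt2\,\Gamma(n)$, this proves (5). □

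## C PROOF OF THE MARGIN DICHOTOMY

### C.1 Positive margin

A class with margin $\tau$ has VC dimension at most $\tau^{-2}$, so we may take $D=C\tau^{-2}$. Let $r$ be the least odd integer above $48(D+1)/\tau^2$. By enlarging $C_\tau$, assume $N\ge r$ and $M\ge(8r)^2$. Put $b=\lfloor\log_2(M/4r)\rfloor$, so that $2^b\ge M/(8r)\ge\sqrt M$.

Split the rows into $r$ blocks of size $\lfloor N/r\rfloor$, with one extra key for the remainder. Each block draws its own hashes $h_j(x)=\operatorname{sign}g_j(\phi_x)$ for $j\le b$. It uses the keys $(a,h_1(x),\dots,h_b(x))$ and audits $2^b$ independent uniform rows. At most $3r2^b+1\le M$ totals are released.

Let $F_f(x)$ be the majority vote of the signs $\operatorname{sign}(g_j(u_f))h_j(x)$. By the angle formula for Gaussian signs, each vote equals $f(x)$ with probability at least $1/2+\tau/4$. Hoeffding's inequality gives
$$\mathbb P\{F_f(x)\ne f(x)\}\le e^{-b\tau^2/8}\le\eta:=M^{-\tau^2/12}.$$

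Since $aF_f(x)$ is a function of the key, the totals determine the block mean of $aF_f(x)y$ exactly. Add the audit mean of $a(f-F_f)(x)y$. Given the log, the result estimates the block mean of $af(x)y$ with mean square error at most $4\eta2^{-b}$. Its error therefore exceeds
$$\varepsilon:=2\eta^{1/4}2^{-b/2}\le C_\tau M^{-1/2-\tau^2/48}$$
with probability at most $\sqrt\eta$, independently across blocks.

Maximize the median of the $r$ estimates over an empirical $(1/M)$-net. The probability that some net member has error above $\varepsilon$ in a majority of blocks is at most
$$(2M)^D2^r\eta^{r/4}\le C_\tau/M.$$
By Dudley's bound as in (1), all block means converge uniformly with expected error at most $C_\tau N^{-1/2}$. The expected regret is thus at most $2\varepsilon+C_\tau(M^{-1}+N^{-1/2})$. □

### C.2 No positive margin

We use the duality between margin and discrepancy (Linial & Shraibman, 2009). Fix $\eta>0$. By compactness of Gram matrices, some finite submatrix satisfies
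$$\max_{\gamma_2(B)\le1}\min_{f,x}f(x)B_{fx}\le\eta.$$
The minimax theorem gives a law $\nu$ on pairs $(f,x)$ with $\mathbb E_\nu[f(x)B_{fx}]\le\eta$ for every such $B$. Taking $B_{fx}=\pm\varphi(x)$, with the sign chosen separately for each $f$, yields
$$\mathbb E_f\big|\mathbb E[f(X)\varphi(X)\mid f]\big|\le\eta\qquad\text{whenever }|\varphi|\le1.\tag{16}$$

Draw $f$ from $\nu$ and use the context law $\nu(\cdot\mid f)$. Let $Z=Af(X)$ and $Y\sim\operatorname{Bernoulli}(1/2\pm\theta Z)$, where $\theta=1/(8\sqrt M)$. Reveal $f$ to the learner. Given $f$, the maps and the metadata, the two laws of the totals have a total variation distance $t\in[0,1]$. It depends only on the keys and the signs $Z_i$.

**Independent signs.** Suppose first that the $Z_i$ are independent uniform signs, independent of the keys. We repeat the count calculation of Anonymous (2026). A group of size $h$ with total $S$ has likelihood ratio against $\theta=0$ equal to
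$$\sum_{I\subseteq[h]}(\pm2\theta)^{|I|}\prod_{i\in I}Z_i\;\mathbb E_0\Big[\prod_{i\in I}(2Y_i-1)\Bigm|S\Big].$$
By exchangeability, the conditional expectation is an average of $\binom h{|I|}$ orthonormal monomials. The ratio therefore has second moment $\sum_{j\le h}(4\theta^2)^j$. Multiplying over groups gives
$$1+\mathbb E\chi^2\le(1-4\theta^2)^{-M}\le16/15.$$
The triangle inequality and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ then give $\mathbb Et\le15^{-1/2}$.

**The actual signs.** Given $f$ and the maps, the rows are independent. Replacing $Z_i$ by a fresh uniform sign changes the joint law of $Z_i$ and its key by
$$\tfrac12\sum_g\big|\mathbb E[Z\,\mathbf 1\{G_i(X,A)=g\}\mid f]\big|$$
in total variation. By (16), this averages to at most $M\eta/2$. Hence $\mathbb Et\le15^{-1/2}+NM\eta$ in the actual experiment.

**The decision.** Let $q\in[0,1]$ be the positive part of the population correlation between $f$ and the selected policy. Let $q_0$ be the correlation between $f$ and a fixed policy of the class. Then $\mathbb E|q_0|\le\eta$ by (16). Regret is at least $\theta(1-q)$ under the positive sign, and at least $\theta(q-|q_0|)$ under the negative sign. The average regret is thus at least
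$$\frac\theta2\big(1-15^{-1/2}-NM\eta-\eta\big).$$
For small $\eta$ this exceeds $\theta/3=1/(24\sqrt M)$. □

## D PROOFS OF THE SEPARATIONS

Here $d_f(x,a)=a(f(x)-f_0(x))/2$. Duplicating a column with a sign change alters neither norm in (2), and the matrix with every row $f_0$ has $\gamma_2\le1$. Thus $2\Gamma(M)$ is within one of the value of (2) for the matrix $(f(x))$.

### D.1 Proof of Proposition 5.2

The policies are pointwise ordered, so $D=O(1)$. By Corollary 4.2, the predeclared rate follows once we show that $\Gamma(M)\asymp M^{(1-\beta)/2}$ for large $M$.

**Lower bound on $\Gamma$.** Restrict $t$ and $x$ to a grid of $K=\lceil e^{\sqrt M}\rceil$ equally spaced points $i/K$. Put $H_{ij}=1/(4K(j-i))$ off the diagonal and $H_{ii}=0$. By Hilbert's inequality, the matrix $(1/(j-i))_{i\ne j}$ has operator norm below four, so $\gamma_2^*(H)\le1$. Also $\sum|H_{ij}|\le C\sqrt M$, while
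$$\sum_{i,j}H_{ij}\,\sigma_\beta\Big(\frac{j-i}K\Big)=\frac1{2K}\sum_{s<K}\frac{K-s}s\,\sigma_\beta(s/K)\ge c(\log K)^{1-\beta}.$$
Pairing any decomposition in (2) with $H$ gives the lower bound.

**Upper bound on $\Gamma$.** Let $\varphi$ be the trapezoid equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put
$$g_j(s)=\sigma_\beta(s)\big(\varphi(2^js)-\varphi(2^{j+1}s)\big),\qquad j\ge0.$$
This piece is supported on $2^{-j-1}\le|s|\le2^{1-j}$. Since $|\sigma_\beta'(s)|\le|\sigma_\beta(s)/s|$, we have $|g_j|\le C(j+1)^{-\beta}$ and $|g_j'|\le C2^j(j+1)^{-\beta}$. Fourier inversion, Cauchy–Schwarz and Plancherel's identity give
$$\gamma_2\big(g_j(x-t)\big)\le C\|\widehat g_j\|_1\le C(\|g_j\|_2\|g_j'\|_2)^{1/2}\le C(j+1)^{-\beta}.$$
On $[-1,1]$, the pieces $j\le J$ leave a remainder of size at most $CJ^{-\beta}$. Taking $J=\lceil\sqrt M\rceil$ gives $\Gamma(M)\le C_\beta M^{(1-\beta)/2}$.

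**Batch grouping.** Sort the rows by context and cut them into $k=\lfloor M/2\rfloor$ runs of at most $\lceil N/k\rceil$ rows. Group by run and action. Every policy is monotone, with total variation at most two. Replacing it by a constant on each run therefore changes $N^{-1}\sum_ia_if(x_i)y_i$ by at most $2\lceil N/k\rceil/N$. The totals determine the modified sum, and (1) completes the proof. □

### D.2 Proof of Proposition 5.3

Put $q=\lceil M\log^8M\rceil$ and $K=q^{10}$. Draw a $K\times K$ incidence matrix $E$ with independent $\operatorname{Bernoulli}(q/K)$ entries, and let $H=E-\mathbb EE$. With probability tending to one, the following three properties hold.

1. Every $s\le5q$ vertices of the bipartite graph span at most $3s/2$ edges. The failure probability is at most $\sum_{s\le5q}(2K)^s(s^2q/K)^{3s/2}\le\sum_{s\ge1}(250q^{-1/2})^s$.
2. The number of edges lies in $[Kq/2,2Kq]$.
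3. All sign vectors satisfy $|u^\top Hv|\le CK\sqrt q$, by Bernstein's inequality and a union bound over $4^K$ pairs.

Fix such a matrix. Let each row define the set of contexts that one policy treats. Property 1 excludes $K_{4,4}$, so the VC dimension is at most five and $D=O(1)$.

**Predeclared keys.** Grothendieck's inequality bounds $\gamma_2^*(H)$ by twice the maximum in property 3. Property 2 gives $\sum|H_{ij}|\le3Kq$ and $\langle E,H\rangle\ge Kq/4$. Pairing with $H$ shows that $\Gamma(q)\ge c\sqrt q$.

By Theorem 4.1, some $k\le q$ has $k\,\mathfrak R^{\rm key}_k\ge c\sqrt q/\log^3q$. Theorem 3.1 with $B=0$ gives $k\,\mathfrak R^{\rm key}_k\le C\sqrt{k\log(2k)}$. Hence $k\ge cq/\log^7q\ge M$ for large $M$, and
$$\mathfrak R^{\rm key}_M\ge\mathfrak R^{\rm key}_k\ge\frac c{\sqrt q\log^3q}\ge\frac{c'}{\sqrt M\log^7M}.$$

**Batch grouping.** Now put $k=\lfloor M/10\rfloor$. For a family of at most $k$ treatment sets, call a context *shared* if it belongs to at least two of them. There are at most $3k$ shared contexts, since $3k+1$ of them would give $6k+2$ edges on at most $4k+1$ vertices. By property 1, they have at most $6k$ incidences with the family.

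Call a context *heavy* if its empirical mass exceeds $1/k$. Call a treatment set *heavy* if its other contexts have total empirical mass above $7/k$. There are fewer than $k$ heavy contexts. There are also fewer than $k$ heavy sets. Otherwise $k$ of them would have masses summing to more than seven, although their unshared contexts contribute at most one and their shared contexts at most six.

Form one cell for each heavy context and each context shared among the heavy sets. Form one more for the remainder of each heavy set, and one for everything else. Splitting these cells by action uses at most $10k\le M$ totals.

Each heavy set is a union of cells. Every other treatment set differs from a union of cells by empirical mass at most $7/k$. The totals therefore determine all empirical values to within $O(1/M)$, and (1) completes the proof. □
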